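\documentclass[a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When can a deterministic multiresolution method\\ minimize a convex black box\\ at a bounded cost per unknown?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiresolution methods for black-box minimization are judged by the number of evaluations of the objective per unknown. For convex objectives with exact values, we determine, apart from a borderline case, when a deterministic method can keep this number bounded. Assume that the minimizer lies within $O(j^{-s})$ of the $j$-dimensional member of a known sequence of nested spaces, and let $n$ be the number of unknowns needed for the prescribed accuracy. If the gradient is H\"older continuous with exponent $\nu\in(0,1]$ and $s<s_\nu=(1+3\nu)/(2+2\nu)$, an explicit recursive method uses $O(n)$ evaluations. This is optimal and requires no strong convexity. The optimal cost is $n^{1+o(1)}$ at $s=s_\nu$, and exceeds $n$ by a power of $n$ for $s>s_\nu$. In the latter range we find the exact exponent only for quadratic objectives, whose cost is $n^{2s/(s+1)+o(1)}$ for $s>1$. If the objective is only Lipschitz continuous, the optimal cost is $n^{1+2s/(2s+1)}$ up to logarithms, for every $s>0$. Thus, for $s\le1/2$, the exponent jumps when differentiability is lost.
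\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\text{Find }\hat z\in\R^N\text{ such that }F(\hat z)\le F(z_{\min})+\eps ,
\end{equation}
where $F$ is convex, $z_{\min}$ is a minimizer, $z$ holds the grid values of an unknown function, and $F$ can only be evaluated. Donat and L\'opez-Ure\~na \cite{DL} exploit the smoothness of $z_{\min}$ by minimizing $F$, from coarse to fine, on the nested spaces of Harten's multiresolution framework \cite{Harten}. They call this strategy MR/OPT. They bound the distance from $z_{\min}$ to the coarse minimizers, with a constant that depends on the conditioning of the Hessian. They study the cost experimentally, with deterministic optimizers, by counting the evaluations of $F$ per degree of freedom. No bound on this ratio is proved.

We ask when some deterministic method keeps the ratio bounded, assuming convexity but no lower bound on the curvature. Suppose that $z_{\min}$ lies within $O(j^{-s})$ of the coarse space of dimension $j$. Suppose also that $\nabla F$ is H\"older continuous with exponent $\nu\in(0,1]$, or that $F$ is only Lipschitz continuous, which we count as $\nu=0$. Put
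\begin{equation}\label{eq:n}
n:=\eps^{-1/(s(1+\nu))},\qquad s_\nu:=\frac{1+3\nu}{2+2\nu}.
\end{equation}
About $n$ unknowns are needed to represent a solution of \eqref{eq:problem}. Let $Q$ be the least number of exact values of $F$ with which a deterministic method solves every such problem. We prove the following, for fixed $s,\nu$ and $\eps\to0$, uniformly in $N\ge n$.
\begin{enumerate}
\item If $\nu>0$ and $s<s_\nu$, then $Q\asymp n$. The whole minimization costs as much as a bounded number of finite-difference gradients on the finest relevant level. If $\nu>0$ and $s=s_\nu$, then $Q=n^{1+o(1)}$ (Theorem~\ref{thm:linear}).
\item For quadratic objectives and $s>1$, $Q=n^{2s/(s+1)+o(1)}$ (Theorem~\ref{thm:quad}).
\item If $\nu>0$ and $s>s_\nu$, then $Q/n$ grows at least like a power of $n$. So $s_\nu$ is the exact threshold (Theorem~\ref{thm:super}).
\item If $\nu=0$, then $Q$ equals $n^{1+2s/(2s+1)}$ up to logarithms, for every $s>0$. Up to these factors, nothing is better than computing a full subgradient on the finest relevant level at every iteration (Theorem~\ref{thm:lip}).
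\end{enumerate}
Since $s_\nu>1/2$ for all $\nu>0$, the last statement is not a limit of the first. For $s=1/2$, the cost is of order $n$ for every $\nu>0$, however small, and about $n^{3/2}$ for $\nu=0$.

\subsection{Related Work}

Multigrid ideas were brought to optimization in \cite{Nash}, among others, and the cost of progressively refined first-order methods is analyzed in \cite{CT,RMF}. These methods use gradients or coarse discretizations of the objective. The cascadic multigrid method \cite{BD} reaches linear work for elliptic problems by iterating more often on coarse levels. Our count of evaluations is a geometric series of the same kind, but ellipticity is not available.

For problem \eqref{eq:problem}, the standard deterministic methods act on the $n$ relevant unknowns at once. An accelerated gradient method \cite{Nes} with finite differences uses $O(n^{1+s/s_\nu})$ values when $\nu>0$, and Protasov's method \cite{Pro} uses $n^2$ values up to logarithms. Randomized methods can treat the unknowns unequally, by sampling coordinates \cite{AQRY} or by using a weighted norm \cite{Sha}. The closest deterministic result that we know is due to Kovalev, Gasnikov and Malinovsky \cite{KGM}. For a smooth strongly convex function of two blocks of variables, they evaluate each partial gradient only as often as its own block requires. We need such a separation for an unbounded number of blocks and for every $\nu>0$. Our construction uses two known tools, the accelerated inexact proximal method \cite{Gul,MS} and recursive regularization \cite{AZ}.

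Sharp lower bounds for exact values on Euclidean balls are recent. They were proved for Lipschitz objectives by Kerger \cite{Ker} and by Zhang et al.\ \cite{ZZQL}, and for smooth objectives by Wu et al.\ \cite{Wu} and by Dorn et al.\ \cite{Dorn}. We quote the last of these for quadratics. Our lower bound for Lipschitz objectives uses Kerger's max-affine family and his appeal to Urysohn's inequality. The new point is that the two groups of variables in this family can be placed on distant resolution levels, so that their dimensions multiply. A contrast between nonsmooth and slightly smooth objectives was found in \cite{JKLSZ} for deterministic first-order methods in nonconvex optimization.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:method} constructs the method and bounds its cost. Section~\ref{sec:limits} treats the cases in which the cost per unknown is unbounded, and Section~\ref{sec:concl} lists what remains open.

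\section{The Multiresolution Setting}\label{sec:setting}

Fix an inner product on $\R^N$, with norm $\|\cdot\|$, and orthonormal coordinates $z_1,\dots,z_N$ ordered from coarse to fine. We write $P_V$ for the orthogonal projection onto a subspace $V$.

\begin{definition}
For $a_1\ge\dots\ge a_N>0$, let
\[
K(a):=\Big\{z\in\R^N:\ \sum_{i\ge j}z_i^2\le a_j^2\ \text{ for all }j\Big\}.
\]
We write $K_s$ when $a_j=j^{-s}$. For $0<\nu\le1$, $\cF_\nu$ is the class of convex differentiable functions on $\R^N$ with $\|\nabla F(x)-\nabla F(y)\|\le\|x-y\|^\nu$. The class $\cF_{\rm quad}$ consists of the quadratic members of $\cF_1$, and $\cF_0$ of the convex $1$-Lipschitz functions.
\end{definition}

Other H\"older or Lipschitz constants reduce to these by scaling. If $\nu>0$ and $F\in\cF_\nu$, then
\begin{equation}\label{eq:taylor}
F(z+h)\le F(z)+\ip{\nabla F(z)}{h}+\|h\|^{1+\nu}.
\end{equation}

\begin{definition}
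A \emph{deterministic method} chooses each evaluation point in $\R^N$, and its output, as a Borel function of the exact values already observed. The cost $Q(\cF,K,\eps)$ is the least number of values with which such a method solves \eqref{eq:problem} for every $F\in\cF$ that has a minimizer in $K$.
\end{definition}

For $K_s$ we take $\eps\le1$. The upper bounds hold for every $N$, and the lower bounds assume $N\ge n$. The set $K(a)$ contains the ellipsoid $\sum_jz_j^2/a_j^2\le1$. All our hard instances have a minimizer in this ellipsoid, so the results hold for it as well.

\begin{remark}
The auxiliary problems of MR/OPT are posed on nested affine spaces through the initial guess, which we take as the origin. Suppose that, on grids of spacing $h_k$ in $D$ space dimensions, these spaces approximate $z_{\min}$ with error $O(h_k^r)$. Orthonormalizing their bases from coarse to fine then places $z_{\min}$ in a multiple of $K_s$, with $s=r/D$.

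For example, take the $H^1_0$ norm, linear prediction, an $H^2$ minimizer and $D=2$ or $3$. Then $s=1/D$, which is below $s_\nu$ for every $\nu>0$. In this norm an energy $\int\phi(\nabla u)$ belongs to a multiple of $\cF_\nu$ whenever $\phi$ is convex and $\nabla\phi$ is $\nu$-H\"older. The area functional tested in \cite{DL} has $\nu=1$, and the $p$-Dirichlet energy with $1<p\le2$ has $\nu=p-1$.
\end{remark}

The cost per unknown is always bounded from below.

\begin{lemma}\label{lem:floor}
For $0\le\nu\le1$ we have $Q(\cF_\nu,K_s,\eps)\ge4^{-1/s}n-2$. The same holds for $\cF_{\rm quad}$, with $\nu=1$.
\end{lemma}
\begin{proof}
Suppose that $q$ values suffice. We may assume $q+2\le N$. Run the method on the zero function. There is a unit vector $e$, supported on the first $q+2$ coordinates, which is orthogonal to all evaluation points and to the output. With $r=(q+2)^{-s}$, the function $\frac14(|\ip ez-r|^{1+\nu}-r^{1+\nu})$ belongs to the class and has the minimizer $re\in K_s$. It vanishes at the evaluation points and at the output. Hence $r^{1+\nu}\le4\eps$.
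\end{proof}

\section{A recursive multiresolution method for differentiable objectives}\label{sec:method}

Throughout this section $0<\nu\le1$, and $G$ is a convex differentiable function, which will be a rescaled copy of $F$. As in MR/OPT, an auxiliary problem varies the coarse unknowns and freezes the others. Here, however, the auxiliary problems are regularized, and each level calls the next coarser one several times.

\begin{definition}[Solver]\label{def:solver}
Let $V$ be a subspace and $\kappa>0$. A \emph{$(V,\kappa)$-solver} receives points $x_0,c$ and numbers $\lambda,\eta>0$ with $\lambda\le\kappa\eta^{1-\nu}$, and returns a point $x\in x_0+V$ with the following property. Let $x_*$ be the minimizer on $x_0+V$ of
\[
\Phi:=\lambda G+\tfrac12\|\cdot-c\|^2 .
\]
If $\|x_0-x_*\|\le2\eta$, then $\|P_V\nabla\Phi(x)\|\le\eta$.
\end{definition}

A solver thus computes a proximal step of length $\lambda$ with tolerance $\eta$. By strong convexity, every $x\in x_0+V$ satisfies
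\begin{equation}\label{eq:sc}
\|x-x_*\|\le\|P_V\nabla\Phi(x)\|,\qquad \Phi(x)-\Phi(x_*)\le\tfrac12\|P_V\nabla\Phi(x)\|^2 .
\end{equation}
The condition $\lambda\le\kappa\eta^{1-\nu}$ persists when $\eta$ is increased, so calls can be chained. If $\|x_0-x_*\|\le2^j\eta$ with $j\ge1$, then $j$ calls, with tolerances $2^{j-1}\eta,\dots,\eta$, give $\|P_V\nabla\Phi(x)\|\le\eta$.

We build the solver on each level from the previous one by two operations. The first enlarges $V$ and the second enlarges $\kappa$. For the moment we allow exact evaluations of partial gradients $P_V\nabla G$.

\subsection{Two operations on solvers}

\begin{lemma}[Adding a level]\label{lem:level}
Let $W\perp V$, and suppose that
\[
G(x+h)\le G(x)+\ip{\nabla G(x)}h+H\|h\|^{1+\nu}\qquad\text{for all $x$ and all }h\in W .
\]
If $\kappa H\le1/160$, then eight calls to a $(V,\kappa)$-solver and one evaluation of $P_W\nabla G$ yield a $(V\oplus W,\kappa/2)$-solver.
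\end{lemma}
\begin{proof}
Let $\lambda\le\frac\kappa2\eta^{1-\nu}$, let $x_*$ minimize $\Phi$ on $x_0+V+W$, and let $\|x_0-x_*\|\le2\eta$. The given solver may be called with any tolerance at least $\eta/2$. Moreover,
\begin{equation}\label{eq:small}
\lambda H(t\eta)^{1+\nu}\le t^2\eta^2/320\qquad(t\ge1).
\end{equation}
Put $\psi(x):=\lambda\big(G(x)-G(x_*)-\ip{\nabla G(x_*)}{x-x_*}\big)\ge0$. On $x_*+V+W$ we have
\begin{equation}\label{eq:psi}
\Phi(x)-\Phi(x_*)=\psi(x)+\tfrac12\|x-x_*\|^2 .
\end{equation}

Let $w\in W$ with $\|w\|\le2\eta$, and let $x(w)$ minimize $\Phi$ on $x_*+w+V$. Comparing with $x_*+w$ and using \eqref{eq:small}, we get $\Phi(x(w))-\Phi(x_*)\le4\eta^2$. In particular $\|x(w)-x_*\|\le3\eta$.

Now let $x\in x_*+w+V$ satisfy $\|P_V\nabla\Phi(x)\|\le\eta/2$. By \eqref{eq:sc} and \eqref{eq:psi}, $\psi(x)\le5\eta^2$. Put $u:=P_W\nabla\psi(x)$, and take $h\in W$ of length $40\eta$ in the direction of $-u$. Then
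\[
0\le\psi(x+h)\le5\eta^2-40\eta\|u\|+5\eta^2 .
\]
Hence
\begin{equation}\label{eq:fine}
P_W\nabla\Phi(x)=w+u,\qquad\|u\|\le\eta/4 .
\end{equation}
In words, once the coarse residual is small, the fine gradient reveals the fine error $w$.

The new solver has three steps. Write $w_0=P_W(x_0-x_*)$.
\begin{enumerate}
\item Since $\|x_0-x(w_0)\|\le5\eta\le2^4\eta/2$, four calls started at $x_0$ give $x_1\in x_0+V$ with $\|P_V\nabla\Phi(x_1)\|\le\eta/2$.
\item Set $x_2:=x_0-P_W\nabla\Phi(x_1)$. By \eqref{eq:fine}, $w_2:=P_W(x_2-x_*)$ has norm at most $\eta/4$. So $\|x_2-x_*\|\le3\eta$ and $\|x_2-x(w_2)\|\le6\eta$.
\item Four calls started at $x_2$ give $x_3\in x_2+V$ with $\|P_V\nabla\Phi(x_3)\|\le\eta/2$.
\end{enumerate}
By \eqref{eq:fine} again, $\|P_W\nabla\Phi(x_3)\|\le\eta/2$. Thus $x_3$ is a valid output.
\end{proof}

Lemma~\ref{lem:level} needs a small coarse gradient at a single point. A small average of gradients at several points would not do, because the fine gradient would have to be evaluated at all of them. The second operation preserves this property, and it is there that $\nu>0$ is essential.

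\begin{lemma}[Lengthening the step]\label{lem:step}
Let $B\ge2$ and $p:=2/(1+3\nu)$. A $(V,B\kappa)$-solver is obtained from at most $C_\nu B^p\log^6B$ calls to a $(V,\kappa)$-solver and at most as many evaluations of $P_V\nabla G$.
\end{lemma}
\begin{proof}
Let $\lambda\le B\kappa\eta^{1-\nu}$. All functions, gradients and minimizers in this proof are taken on $x_0+V$. We measure lengths in units of $\eta$ and values in units of $\eta^2$. So we start within distance $2$ of the minimizer of $\Phi$, and must reach $\|\nabla\Phi\|\le1$.

Say that $\Psi$ has \emph{modulus} $\mu$ if it has the form $\lambda G+\frac\mu2\|\cdot-c'\|^2+\text{const}$. Applying the given solver to $\Psi/\mu$ shows that
\begin{equation}\label{eq:star}
\begin{gathered}
\text{if }\mu\tau^{1-\nu}\ge B,\text{ then $j\ge1$ calls, started within }2^j\tau\text{ of the minimizer of }\Psi,\\
\text{give a point where }\|\nabla\Psi\|\le\mu\tau .
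\end{gathered}
\end{equation}
We shall also use that the minimizer of $\Psi+\frac\rho2\|\cdot-u\|^2$ is no farther from $u$ than the minimizer of $\Psi$ is. This follows by comparing the values at the two points.

Let $J$ be the least positive integer with $2^{J\nu}\ge B(3J+1)$. Since $\nu>0$, it exists and $J\le C_\nu\log B$. Put
\[
\sigma:=\frac1{3J+1},\qquad T:=\big\lceil(24B/\sigma^2)^p\big\rceil .
\]

\emph{Step 1. Let $\Psi$ have modulus $\mu\ge1$ and minimizer $y_*$. From a point $y_0$ within $2/\mu$ of $y_*$, we find a point within $\sigma/\mu$ of $y_*$, using $O(T\log T)$ calls and $T$ gradients.}

Set $\rho:=\mu\sigma^2T^2/24$ and $\tau:=T^{-3/2}/\mu$. Then $\rho\ge\mu$ and
\[
\rho\tau^{1-\nu}=\mu^\nu\sigma^2T^{(1+3\nu)/2}/24\ge B .
\]
Put $\omega_t=t/(2\rho)$ and $A_t=\omega_1+\dots+\omega_t=t(t+1)/(4\rho)$, so that $\omega_t^2\le A_t/\rho$. Let $v_0=y_0$. For $t=1,\dots,T$ define
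\[
u_t=\frac{A_{t-1}y_{t-1}+\omega_tv_{t-1}}{A_t},\qquad g_t=\nabla\Psi(y_t),\qquad v_t=v_{t-1}-\omega_tg_t .
\]
Here $y_t$ is obtained by applying \eqref{eq:star} to $\Psi+\frac\rho2\|\cdot-u_t\|^2$, from the point $u_t$, with $j=\lceil\log_2(3T^{5/2})\rceil$. Provided that $\|u_t-y_*\|\le3T/\mu$, this gives
\begin{equation}\label{eq:inexact}
\|g_t+\rho(y_t-u_t)\|\le(\rho+\mu)\tau\le2\rho\tau .
\end{equation}
Let $E_t:=A_t(\Psi(y_t)-\Psi(y_*))+\frac12\|v_t-y_*\|^2$. We bound $\Psi(y_t)-\Psi(y_{t-1})$ and $\Psi(y_t)-\Psi(y_*)$ by convexity, and then use \eqref{eq:inexact}:
\[
E_t-E_{t-1}\le A_t\ip{g_t}{y_t-u_t}+\frac{\omega_t^2}2\|g_t\|^2
\le\frac{A_t}\rho\Big(2\rho\tau\|g_t\|-\frac12\|g_t\|^2\Big)\le2\rho A_t\tau^2\le T^2\tau^2 .
\]
Therefore $E_t\le E_0+T^3\tau^2\le3/\mu^2$. As $\Psi$ is $\mu$-strongly convex, it follows that
\[
\|v_t-y_*\|\le\frac{\sqrt6}\mu,\qquad\|y_t-y_*\|\le\frac{\sigma T}{\mu t}.
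\]
The proviso holds for $u_1=y_0$, and these bounds give it for $u_{t+1}$. By induction they hold up to $t=T$, and $y_T$ is the required point.

\emph{Step 2. Making the gradient small.}

Let $\Psi_0=\Phi$ and $\mu_i=2^i$. For $i=0,\dots,J-1$, apply Step 1 to $\Psi_i$ from the point $x_i$, call the result $x_{i+1}$, and set
\[
\Psi_{i+1}:=\Psi_i+\frac{\mu_i}2\|\cdot-x_{i+1}\|^2 .
\]
The function $\Psi_{i+1}$ has modulus $\mu_{i+1}$, and its minimizer lies within $\sigma/\mu_i=2\sigma/\mu_{i+1}$ of $x_{i+1}$. So Step 1 can be applied again.

Finally apply \eqref{eq:star} to $\Psi_J$ from $x_J$, with $j=1$ and $\tau=\sigma/\mu_J$. This is allowed because $\mu_J\tau^{1-\nu}\ge2^{J\nu}\sigma\ge B$. The result $x_{J+1}$ satisfies $\|\nabla\Psi_J(x_{J+1})\|\le\sigma$, so it lies within $\sigma/\mu_J$ of the minimizer of $\Psi_J$.

For every $i<J$ we thus have $\|x_{i+2}-x_{i+1}\|\le\frac32\sigma/\mu_i$. Summing, $\|x_{J+1}-x_{i+1}\|\le3\sigma/\mu_i$. Hence
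\[
\|\nabla\Phi(x_{J+1})\|\le\|\nabla\Psi_J(x_{J+1})\|+\sum_{i<J}\mu_i\|x_{J+1}-x_{i+1}\|\le(3J+1)\sigma=1 .
\]
The number of calls is $O(JT\log T)$. Since $p\le2$, this is at most $C_\nu B^p\log^6B$.
\end{proof}

\subsection{The cost of the method}

We now alternate the two operations. Consecutive dimensions will differ by a large fixed factor $b$, which absorbs the constants and logarithms lost on each level.

\begin{proposition}\label{prop:cost}
Let $0<\nu\le1$, $s>0$ and $\alpha>s/s_\nu$. There are an integer $b\ge2$ and a constant $C$, depending only on $\nu,s,\alpha$, with the following property. If $N_k=b^k$ and $L$ is the least integer with $N_L^{-s(1+\nu)}\le\eps/320$, then
\begin{equation}\label{eq:cost}
Q(\cF_\nu,K_s,\eps)\le C\sum_{k=0}^LN_k\Big(\frac{N_L}{N_k}\Big)^\alpha .
\end{equation}
\end{proposition}
\begin{proof}
By adding dummy variables we may assume $N\ge N_L$. Let $V_k$ be the span of the first $N_k$ coordinates, $V_{-1}=\{0\}$, and $W_k=V_k\ominus V_{k-1}$. Put
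\[
r_k:=2^{L-k}b^{-s(k-1)}\quad(0\le k\le L+1),\qquad S:=\sum_{k=0}^Lr_kP_{W_k},\qquad G(x):=F(Sx)\quad(x\in V_L).
\]
By \eqref{eq:taylor}, $G$ satisfies the inequality of Lemma~\ref{lem:level} on $W_k$ with $H=r_k^{1+\nu}$.

\emph{The solvers.} Let $\kappa_k:=1/(160\,r_{k+1}^{1+\nu})$. Returning $x_0$ is a $(V_{-1},\kappa_{-1})$-solver. From a $(V_{k-1},\kappa_{k-1})$-solver, Lemma~\ref{lem:level} makes a $(V_k,\kappa_{k-1}/2)$-solver. Lemma~\ref{lem:step}, with $B=2(2b^s)^{1+\nu}$, turns it into a $(V_k,\kappa_k)$-solver.

Charge $2N_k$ values for a partial gradient on $V_k$ or $W_k$. Since $(1+\nu)p=1/s_\nu$, the cost $q_k$ of one call on level $k$ satisfies
\begin{equation}\label{eq:rec}
q_k\le C_{\nu,s}\,b^{s/s_\nu}(\log b)^6\,(q_{k-1}+N_k)\le b^\alpha(q_{k-1}+N_k)
\end{equation}
when $b$ is large enough. As $q_{-1}=0$, the cost $q_L$ is bounded by the right side of \eqref{eq:cost}.

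\emph{The outer call.} We have $\|P_{W_k}z_{\min}\|\le b^{-s(k-1)}$. So $x^\circ:=S^{-1}P_{V_L}z_{\min}$ satisfies $\|x^\circ\|^2\le\sum_k4^{k-L}\le4/3$. By \eqref{eq:taylor} at $z_{\min}$, also $G(x^\circ)\le\min F+\eps/320$.

Take $x_0=c=0$, $\eta=1$ and $\lambda=2/\eps$, and note that $\lambda\le\kappa_L$. The minimizer $x_*$ of $\Phi$ on $V_L$ obeys
\[
\tfrac12\|x_*\|^2\le\Phi(x_*)-\lambda\min F\le\Phi(x^\circ)-\lambda\min F\le1 .
\]
Thus $\|x_0-x_*\|\le2$. By \eqref{eq:sc}, one call on level $L$ returns $x$ with $\Phi(x)-\lambda\min F\le3/2$. The point $\hat z=Sx$ therefore satisfies $F(\hat z)\le\min F+\frac34\eps$.

\emph{Finite differences.} The method makes no tests. Every point that it produces is a linear combination of earlier partial gradients, with coefficients independent of $F$. Replace each partial derivative of $F$ by a difference quotient of step $h$. This takes two values and has error at most $h^\nu$. Since $\nabla F$ is $\nu$-H\"older, induction over the finitely many steps shows that the new output tends to $\hat z$ as $h\to0$, uniformly in $F$. Also $\|\nabla F(\hat z)\|\le2$, by \eqref{eq:taylor} with a unit step. So a single sufficiently small $h$ gives error at most $\eps$ for all $F$.
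\end{proof}

\begin{theorem}\label{thm:linear}
Let $0<\nu\le1$ and $s>0$, and let $\eps\to0$.
\begin{enumerate}
\item If $s<s_\nu$, then $Q(\cF_\nu,K_s,\eps)\asymp n$, with constants depending only on $\nu$ and $s$.
\item If $s\ge s_\nu$, then $Q(\cF_\nu,K_s,\eps)\le n^{s/s_\nu+o(1)}$. In particular, the cost is $n^{1+o(1)}$ at $s=s_\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Proposition~\ref{prop:cost} we have $N_L\asymp n$. If $s<s_\nu$, choose $\alpha<1$, and the sum in \eqref{eq:cost} is $O(N_L)$. Otherwise it is $O(N_L^\alpha)$ for every $\alpha>s/s_\nu$. The lower bounds are Lemma~\ref{lem:floor}.
\end{proof}

The theorem also covers objectives whose corners are rounded on a scale far below the required accuracy.

\begin{corollary}\label{cor:round}
Fix $0<s\le1/2$ and $A>0$. Consider the functions in $\cF_0$ that have an $\eps^{-A}$-Lipschitz gradient and a minimizer in $K_s$. On this class, problem \eqref{eq:problem} can be solved deterministically with $\eps^{-1/s-o(1)}$ values.
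\end{corollary}
\begin{proof}
For every $\nu\in(0,1]$ we have $\min\{2,\eps^{-A}t\}\le2\eps^{-A\nu}t^\nu$, so $\frac12\eps^{A\nu}F\in\cF_\nu$. Since $s<s_\nu$, Theorem~\ref{thm:linear} gives the cost $C_{\nu,s}\,\eps^{-(1+A\nu)/(s(1+\nu))}$. The exponent tends to $-1/s$ as $\nu\to0$.
\end{proof}

To summarize, the method visits level $k$ about $(n/N_k)^{s/s_\nu}$ times and pays about $N_k$ values per visit. When $s<s_\nu$, the finest level dominates the total. The next section shows that neither the threshold nor the restriction $\nu>0$ is an artifact of the method.

\section{Problems with an unbounded cost per unknown}\label{sec:limits}

\subsection{Quadratic problems}

Above the threshold the coarse levels dominate \eqref{eq:cost}. For a quadratic objective they can be solved directly, and this turns out to be optimal.

\begin{theorem}\label{thm:quad}
Let $s>1$ and $n=\eps^{-1/(2s)}$. Then $Q(\cF_{\rm quad},K_s,\eps)=n^{2s/(s+1)+o(1)}$.
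\end{theorem}
\begin{proof}
Put $m=\lfloor n^{s/(s+1)}\rfloor$. In the proof of Proposition~\ref{prop:cost}, take any $\alpha>s$ and let $N_\ell\le m<N_{\ell+1}$. The Hessian of $G$ on $V_\ell$ is constant, and we compute it once from $O(m^2)$ values. One Newton step is then a $(V_\ell,\kappa)$-solver for every $\kappa$. Central differences are exact, so it costs $q_\ell\le2N_\ell$. Starting \eqref{eq:rec} at level $\ell$ gives the total cost $O(m^2+m(n/m)^\alpha)$. Since $(n/m)^s\asymp m$, letting $\alpha\to s$ proves the upper bound.

For the lower bound we use \cite[Theorem 2.1 and Corollary 2.2]{Dorn}. It concerns convex quadratics on $\R^m$ with $1$-Lipschitz gradient and a minimizer of norm at most $R$. For $\eps\le R^2/32$, every method, even a randomized one, needs at least $m\min\{m,R/\sqrt\eps\}/4096$ values on this class. The set $K_s$ contains the ball of radius $R=m^{-s}$ in the first $m$ coordinates, and $R/\sqrt\eps=(n/m)^s\ge m$. For $m\ge6$ we obtain the bound $m^2/4096$.
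\end{proof}

\subsection{Non-quadratic differentiable problems}

The next proof uses a smoothed maximum of affine functions, as in \cite{GN}, revealed in batches. For $\nu=1$, a single-level bound of the same form is in \cite{Wu}.

\begin{theorem}\label{thm:super}
Let $0<\nu\le1$ and $s>s_\nu$. Then
\[
Q(\cF_\nu,K_s,\eps)\ge n^{4s/(3s+s_\nu)-o(1)},\qquad\text{where }\ \frac{4s}{3s+s_\nu}>1 .
\]
\end{theorem}
\begin{proof}
Let $\theta=s/s_\nu$. For a small constant $c\in(0,1)$, put
\[
d=\big\lceil n^{3\theta/(3\theta+1)}\log n\big\rceil,\qquad k=\big\lfloor c\,(n/d)^\theta\big\rfloor,\qquad\gamma=\frac1{4k^{3/2}},\qquad\beta=\frac\gamma8 .
\]
For large $n$ we have $d\le n$ and $d\ge k^3\log^4n$, while $kd=n^{4\theta/(3\theta+1)-o(1)}$. We use only the first $d$ coordinates. For orthonormal vectors $e_1,\dots,e_t$, let
\[
f_t(x)=\max\Big\{2\|x\|-3,\ \max_{i\le t}\big(\ip{e_i}x-i\gamma\big)\Big\},\qquad
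\tilde f_t(x)=\min_u\Big(f_t(x+u)+\frac{\|u\|^2}{2\beta}\Big).
\]
Since $f_t$ is convex and $2$-Lipschitz, its Moreau envelope $\tilde f_t$ has the following standard properties. The minimum over $u$ is attained with $\|u\|\le2\beta$, and $f_t-2\beta\le\tilde f_t\le f_t$. The gradient of $\tilde f_t$ is $1/\beta$-Lipschitz and bounded by $2$, so it is $\nu$-H\"older with constant $4\beta^{-\nu}$. The two functions have the same minimizers, and these have norm at most $3/2$.

Consider a deterministic method that uses fewer than $k\lfloor d/4\rfloor$ values. Treat its output as one more evaluation point, and split the points into $k$ consecutive batches of size at most $d/4$. To a point $x$ of batch $t$ we answer $\tilde f_t(x)$, computed with a unit vector $e_t$ orthogonal to $x,e_1,\dots,e_{t-1}$. By orthogonal invariance, the answer does not depend on the choice of $e_t$.

At the end of the batch we fix $e_t$, orthogonal to the whole batch and to $e_1,\dots,e_{t-1}$. We also require $|\ip{e_t}x|\le\gamma/2$ for all earlier points with $\|x\|\le4$. This is possible because the admissible subspace has dimension at least $d/2$. A random unit vector in it violates each of the at most $kd$ inequalities with probability at most $2e^{-d/(4096k^3)}$.

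All the answers are values of $\tilde f_k$. To see this, let $x$ belong to batch $t$. It suffices to check that $f_k=f_t$ on the ball of radius $2\beta=\gamma/4$ about $x$. If $\|x\|>4$, the term $2\|\cdot\|-3$ dominates there. If $\|x\|\le4$, the affine terms with $i>t$ are at most $-t\gamma-\gamma/4$ there, and the $t$-th term is at least that large.

Every answer is at least $-k\gamma-2\beta\ge-\frac12k^{-1/2}$. On the other hand, $\tilde f_k\le-k^{-1/2}$ at the point $-k^{-1/2}\sum_ie_i$. So the error is at least $\frac12k^{-1/2}$.

Finally we rescale. With $R=d^{-s}/2$, the function $\frac14\beta^\nu R^{1+\nu}\tilde f_k(\cdot/R)$ lies in $\cF_\nu$ and has a minimizer in $K_s$. Its error is at least an absolute constant times
\[
d^{-s(1+\nu)}k^{-(1+3\nu)/2}\ge c^{-(1+3\nu)/2}\,\eps .
\]
This exceeds $\eps$ if $c$ is small enough.
\end{proof}

\subsection{Non-differentiable problems}

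For Lipschitz objectives we determine the cost for every decay of the details. Given $a_1\ge\dots\ge a_N>0$, put
\[
n_a(t):=\#\{j:\ a_j>t\},\qquad m_a(t):=\#\{j:\ a_j>t\sqrt j\}.
\]
The first number counts the unknowns that matter at accuracy $t$. The second will be the number of subgradients used, up to a logarithm. We begin with the upper bound, which is obtained without any recursion over levels.

\begin{proposition}\label{prop:lipup}
Let $d=n_a(\eps/4)$ and $m=m_a(\eps/4)$. Then $Q(\cF_0,K(a),\eps)\le C\,dm\log^2(2+da_1/\eps)$, with $C$ absolute.
\end{proposition}
\begin{proof}
Rescale so that $\eps=1$. If $d=0$, return the origin. Otherwise $1\le m\le d$, and we work in the first $d$ coordinates. Write $x''$ for the last $d-m$ of them. The truncation $Z$ of $z_{\min}$ satisfies $F(Z)\le\min F+1/4$ and $\|Z''\|^2\le m$. Put
\[
\Lambda=\log(2+da_1),\qquad T=\lceil C_1m\Lambda\rceil,\qquad\sigma=\frac1{8\sqrt{\log(8T)}},\qquad R=a_1+\sqrt d .
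\]
We run the center of gravity method (see \cite{NY}) for the log-concave measure $\pi$ with density $(\sqrt{2\pi}\,\sigma)^{-d}e^{-\|x''\|^2/(2\sigma^2)}$. Let $D_0$ be the ball of radius $R$, so that $\pi(D_0)\le(R/\sigma)^m$.

At step $t\le T$, let $x_t$ be the centroid of $\pi$ on $D_{t-1}$. Apply Lemma~\ref{lem:subgrad} of the Appendix at $x_t$, with $\eta=1/(20R)$. It uses $O(d\Lambda)$ values, and returns a point $x_t'$ and an approximate subgradient $g_t$, with $\|g_t\|\le2$. Put $D_t=\{x\in D_{t-1}:\ip{g_t}{x-x_t}\le0\}$. The output is the best of the points $x_t'$.

Suppose that $F(x_t')>\min F+1$ for all $t$. Then
\[
\ip{g_t}{Z-x_t}\le-\tfrac34+\eta+2R\eta\le-\tfrac12 ,
\]
and in particular $g_t\ne0$. So $D_T$ contains $Z+U$, where
\[
U=\big\{u:\ \|u\|\le2\sigma\sqrt d,\ \ |\ip{g_t}u|\le\tfrac12\text{ for all }t\le T\big\}.
\]
By Markov's inequality and a union bound, $U$ has probability at least $1/2$ under the Gaussian law $\mathcal N(0,\sigma^2I)$. Since $U=-U$, averaging the density at $Z+u$ and $Z-u$ gives $\pi(Z+U)\ge\frac12e^{-m/(2\sigma^2)}$.

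A halfspace that contains the centroid of a log-concave measure carries at least a fraction $1/e$ of its mass \cite[Lemma 5.12]{LV}. Hence
\[
\tfrac12e^{-32m\log(8T)}\le\pi(D_T)\le(1-1/e)^T(R/\sigma)^m .
\]
This is false for a large absolute constant $C_1$.
\end{proof}

The method pays for all $d$ unknowns at every step, although the finest of them can change $F$ by only a few multiples of $\eps$. One might expect to need their derivatives only a few times. The next result shows that no deterministic method can make this saving.

\begin{proposition}\label{prop:liplow}
There are absolute constants $c_0,d_0>0$ with the following property. Let $m\ge1$, $d\ge d_0$ and $r>0$. For every deterministic method on $\R^m\times\R^d$ that uses
\[
q\le\frac{md}{8\log(em)}
\]
values, there is $F\in\cF_0$ on which its error is at least $c_0r$. This function has a minimizer $(x,y)$ with $\|x\|\le r\sqrt m$ and $\|y\|\le r$.
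\end{proposition}
\begin{proof}
Bars denote averages over $i=1,\dots,m$. For $b_1,\dots,b_m\in\R^d$, let
\[
f_b(x,y):=\max_{i\le m}\big(x_i-\bar x+\ip{b_i}y\big)+(\|y\|-r)_+ .
\]
If all $\|b_i\|\le1$, then $f_b/3\in\cF_0$. A maximum is at least the corresponding average, so
\begin{equation}\label{eq:avg}
f_b(x,y)\ge\ip{\bar b}y+(\|y\|-r)_+ ,
\end{equation}
with equality when $x_i=-\ip{b_i}y$ for all $i$. Hence $\min f_b=-r\|\bar b\|$, and the minimum is attained with $\|y\|\le r$ and $\|x\|\le r\sqrt m$.

\emph{Many objectives give the same answers.} Let the $b_i$ be independent with law $\mathcal N(0,I/(4d))$. By Markov's inequality, they all lie in the unit ball with probability at least $(3/4)^m\ge e^{-m}$.

For $\omega\in\{1,\dots,m\}^q$, the \emph{$\omega$-run} of the method is the run in which, at the $t$-th evaluation, the maximum is replaced by its term of index $\omega_t$. Let $\Omega_\omega$ be the event that all $\|b_i\|\le1$ and that these terms do attain the maximum throughout the $\omega$-run. Every $b$ with all $\|b_i\|\le1$ belongs to one of these events. So we can fix $\omega$ with $\Pr(\Omega_\omega)\ge m^{-q}e^{-m}$.

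Each answer of the $\omega$-run is a linear measurement of one $b_i$, in a direction determined by the earlier answers. By induction, given the answers, the $b_i$ are independent, and $b_i$ is Gaussian with variance $1/(4d)$ in every direction of an affine subspace $A_i$. The codimensions of the $A_i$ add up to at most $q$. Given the answers, the event $\Omega_\omega$ says that $b_i\in M_i$ for each $i$, where $M_i$ is the intersection of $A_i$, the unit ball and finitely many closed halfspaces. Let $p_i$ be the conditional probability of $M_i$.

Fix answers for which $\prod_ip_i\ge m^{-q}e^{-m}$. For all $b\in M_1\times\dots\times M_m$, the true run on $f_b$ produces these answers, and hence the same output $(\hat x,\hat y)$.

\emph{Their averages are far apart.} For $d\ge8$,
\[
\sum_i\big(\operatorname{codim}A_i+\log(1/p_i)\big)\le q\log(em)+m\le md/4 .
\]
So at least half of the indices satisfy $d_i:=\dim A_i\ge d/2$ and $p_i\ge e^{-d_i}$. The conditional density is at most $(2d/\pi)^{d_i/2}$, and the unit ball of $\R^{d_i}$ has volume at most $(2\pi e/d_i)^{d_i/2}$. For these indices, $M_i$ therefore has at least the $d_i$-dimensional volume of a ball of radius $1/13$.

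Let $w(M)=\mathbb E\sup_{v\in M}\ip\xi v$, with $\xi$ standard Gaussian. This quantity is nonnegative, invariant under translations and additive under Minkowski sums. Urysohn's inequality \cite{Sch} states that balls minimize it among convex bodies of a given dimension and volume. It follows that the set $\bar M=\frac1m\sum_iM_i$ of possible averages satisfies $w(\bar M)\ge c_1\sqrt d$, with $c_1>0$ absolute.

Let $\ell$ be a line through $0$ and $\hat y$. The set $\bar M$ lies in the unit ball. If it also lay within distance $c_1/2$ of $\ell$, we would have $w(\bar M)\le1+\frac12c_1\sqrt d$, which is false for large $d$. So some $\bar b\in\bar M$ is at distance at least $c_1/2$ from $\ell$. By \eqref{eq:avg}, $f_b(\hat x,\hat y)\ge-r\|P_\ell\bar b\|$. Thus
\[
f_b(\hat x,\hat y)-\min f_b\ge r\big(\|\bar b\|-\|P_\ell\bar b\|\big)\ge\frac r2\|\bar b-P_\ell\bar b\|^2\ge\frac{c_1^2r}8 .\qedhere
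\]
\end{proof}

\begin{theorem}\label{thm:lip}
There are absolute constants $c,C>0$ such that, whenever $n_a(C\eps)\ge C$,
\[
\frac{c\,n_a(C\eps)\,m_a(C\eps)}{\log\big(e\,m_a(C\eps)\big)}\ \le\ Q(\cF_0,K(a),\eps)\ \le\ C\,n_a(\tfrac\eps4)\,m_a(\tfrac\eps4)\,\log^2\Big(2+\frac{a_1n_a(\eps/4)}\eps\Big).
\]
In particular, let $s>0$ and $n=\eps^{-1/s}$. For small $\eps$,
\[
c_s\,\frac{n^{1+2s/(2s+1)}}{\log n}\le Q(\cF_0,K_s,\eps)\le C_s\,n^{1+2s/(2s+1)}\log^2n .
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:lipup}. For the lower bound, let $C\ge\max\{4/c_0,\,2d_0+2\}$ and put
\[
r=2\eps/c_0,\qquad m=\lceil m_a(C\eps)/2\rceil,\qquad d=\lfloor n_a(C\eps)/2\rfloor .
\]
Then $m+d\le n_a(C\eps)$, so $a_m>2r\sqrt m$ and $a_{m+d}>2r$. Apply Proposition~\ref{prop:liplow}, with $x$ in the first $m$ coordinates and $y$ in the next $d$. The minimizer satisfies $\sum_jz_j^2/a_j^2\le1/2$, and so lies in $K(a)$. The error is at least $2\eps$.

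For $a_j=j^{-s}$, the two counts are of order $n$ and $\eps^{-2/(2s+1)}=n^{2s/(2s+1)}$.
\end{proof}

\begin{remark}
The hard objectives explain the jump at $\nu=0$. Minimizing $f_b$ over the coarse variables leads to a corner where $m$ affine pieces meet. The useful fine direction is the average $\bar b$ of their slopes, but each evaluation sees only one piece. If the corner is rounded, the gradient at the coarse minimizer is already this average, and one fine gradient reveals it. This is what \eqref{eq:fine} exploits. For $s\le1/2$, Corollary~\ref{cor:round} shows that rounding on any polynomially small scale removes the whole factor $\eps^{-2/(2s+1)}$, up to $\eps^{-o(1)}$.
\end{remark}

\section{Conclusions And Perspectives}\label{sec:concl}

For convex objectives with exact values, a deterministic method can solve \eqref{eq:problem} with $n^{1+o(1)}$ evaluations exactly when $\nu>0$ and $s\le s_\nu$. For $\nu>0$ and $s<s_\nu$, the number of evaluations per unknown is bounded, whatever the conditioning of the problem. The optimal exponent is also known, for every $s$, for quadratic objectives and for Lipschitz objectives.

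We have not found the optimal exponent for general objectives in $\cF_\nu$ with $\nu>0$ and $s>s_\nu$. Theorems~\ref{thm:linear} and~\ref{thm:super} only bound it from the two sides. Nor do we know whether the cost is $O(n)$ at $s=s_\nu$.

These results count evaluations in exact arithmetic, and the methods need the constants that define the class. We have not optimized the constants of the recursion or tested it numerically. A version that adapts to unknown $s$ and $\nu$ and tolerates rounding errors would be the natural one to compare with MR/OPT in practice.

\appendix
\section{On computing subgradients from exact values}

At a corner, the coordinate difference quotients of a convex function need not approximate a subgradient. The remedy is to move along the coordinates on rapidly decreasing scales, in the spirit of lexicographic differentiation \cite{NesLex}.

\begin{lemma}\label{lem:subgrad}
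Let $F$ be convex and $1$-Lipschitz on $\R^d$, let $x\in\R^d$ and let $0<\eta\le1/2$. With $O(d\log(d/\eta))$ values one can deterministically find a point $x'$ with $\|x'-x\|\le\eta$, and a vector within distance $\eta$ of every subgradient of $F$ at $x'$.
\end{lemma}
\begin{proof}
Let $\phi$ be convex and $1$-Lipschitz on $\R$, and let $\chi(u)=(1-|u|)_+$. Put
\[
\Delta(t,h):=\frac{\phi(t+h)-2\phi(t)+\phi(t-h)}h=\int\chi\Big(\frac{u-t}h\Big)\,d\phi'(u)\in[0,2].
\]
Since $\chi(4u-1)+\chi(4u+1)\le\frac43\chi(u)$, one of the two numbers $\Delta(t\pm h/4,h/4)$ is at most $\frac23\Delta(t,h)$. Let $\beta=\eta/(5\sqrt d)$. Starting from $(t,h)=(0,\delta)$ and repeating this step, we find $|t|\le\delta$ and $0<h\le\delta$ with $\Delta(t,h)\le\beta$, using $O(\log(1/\beta))$ values.

Let $e_1,\dots,e_d$ be the coordinate vectors, $x^0=x$ and $\delta_1=\eta/2$. For $i=1,\dots,d$, apply the search to $\phi(t)=F(x^{i-1}+te_i)$ with $\delta=\delta_i$. Call the result $(t_i,h_i)$, and set
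\[
x^i=x^{i-1}+t_ie_i,\qquad\delta_{i+1}=\beta h_i/2 .
\]
The point $x'=x^d$ satisfies $\|x'-x\|\le\eta$ and $\|x'-x^i\|\le\beta h_i$. Since $F$ is $1$-Lipschitz, the forward and backward difference quotients at $x'$ along $e_i$, with step $h_i$, differ by at most $5\beta$. The $i$-th coordinate of every subgradient at $x'$ lies between them. So the vector of forward quotients is within $5\beta\sqrt d=\eta$ of every subgradient.
\end{proof}

\end{document}
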